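# A Short Proof of Inventory Aggregation in the Dynamic Pricing of Vertically Differentiated Products

Claude

*Autonomous unpublished manuscript*

A firm that sells fixed stocks of products ranked by quality must price them jointly. Akçay, Natarajan and Xu (2010) study this problem in discrete time, with at most one customer per period, linear utility, and a uniformly distributed sensitivity to quality. They show that the optimal price of a product depends on the stocks of that product and all better ones only through their sum, and that prices are monotone in quality, inventory and time. We give a short, self-contained proof of these results in full. We define one table of numbers in which each entry is a weighted average of two earlier entries, and we verify by completing a square that the table lists the optimal cumulative purchase probabilities. Every structural property can then be read from an explicit formula. The underlying reduction to identical products is known from related models; our contribution is the proof. An appendix adapts the argument to any atomless distribution of the sensitivity on $[0,1]$.

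*Key words:* dynamic pricing, revenue management, vertical differentiation, inventory aggregation, sequential assignment

## 1. Introduction

A theater that sells several grades of seat for one performance cannot price the grades separately. A discount on the stalls draws buyers away from the balcony, and a seat sold today cannot be offered tomorrow. The dynamic program for such a seller has a state variable and a price for every grade, so its size grows exponentially with the number of grades.

Akçay, Natarajan and Xu (2010), hereafter ANX, found considerable structure in this program. In their *V model*, at most one customer arrives in each period, and she values quality $q$ at $\theta q$, with $\theta$ uniform on $[0,1]$. Their main result, Theorem 2, shows that prices are governed by *aggregate* inventories. Their Theorem 3 and Corollary 4 establish monotonicity. The first theorem is proved by a simultaneous induction on four claims that compares four inventory states. The second uses nested inductions, a case analysis, and a separate theorem for a single product.

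This paper derives all three results, under the same assumptions, from two observations.

1. *An average.* In the table $s_t(k)$ defined by (3) below, $s_{t+1}(k)$ is a weighted average of $s_t(k-1)$ and $s_t(k)$. This yields all the monotonicity that is needed.
2. *A square.* Let $y_i$ be the probability that a customer buys one of the $i$ best products, and let $k_i$ be their total stock. The objective in period $t$ is a constant minus a positively weighted sum of the squares $(y_i-s_t(k_i))^2$.

The first observation shows that $y_i=s_t(k_i)$ is feasible, and the second shows that it is optimal. The same table gives a price vector for $n$ products in $O(n)$ operations.

Section 2 reviews earlier work, and Section 3 states the model. Section 4 solves it and derives the structural properties. Section 5 gives an example, and Section 6 concludes. The appendix checks the properties one by one and treats nonuniform distributions.

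## 2. Related Literature

We distinguish models with identical units from models with ranked units. For identical units, Gallego and van Ryzin (1994) and Zhao and Zheng (2000) study the monotonicity of optimal prices in inventory and time.

For ranked units, Derman, Lieberman and Ross (1972) solve a sequential assignment problem with observable job values and show that the optimal thresholds do not depend on the qualities being assigned. Albright (1974) allows random arrival times. Gershkov and Moldovanu (2009) maximize revenue from privately informed buyers in continuous time. They characterize the implementable policies, compute their revenue, and obtain quality-independent cutoffs by a variational argument, assuming increasing virtual values. Closest to this paper, Stamatopoulos and Tzamos (2019) show that pricing a vertically differentiated inventory is equivalent to pricing a homogeneous one, and that a sale raises the prices of all remaining products.

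The decomposition in Theorem 1 is the form that this equivalence takes in the V model, and we do not claim it as a new principle. Two of our devices are also borrowed. Treating a product as a stack of quality increments is the upgrades approach of Johnson and Myatt (2006), and Lemma 1 is the standard envelope argument (Mussa and Rosen 1978, Myerson 1981). In addition, the change of variable $1-2s$ turns (3) into the recursion of Derman et al. for a job of value $(2\theta-1)^+$ when a customer arrives and $0$ otherwise.

Our simplification lies in what the proof leaves out. The mechanism design route passes through virtual values and then needs a variational argument or the assignment theorem. A route through the homogeneous problem needs the reduction, the solution of that problem, and its monotonicity properties. We start from the table and verify it directly in the original dynamic program. No auxiliary control problem, first-order condition or cited theorem is used. We had access only to the abstract of Stamatopoulos and Tzamos (2019), so our comparison with that paper concerns the route and not the details of its proof.

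## 3. A Pricing Model with Vertical Differentiation

We follow the notation of ANX. References to their results use the numbering of the manuscript version with its electronic companion.

### 3.1. Dynamic Programming Formulation

There are $n$ products with qualities $q_1>\dots>q_n>0$. Option $n+1$ is to buy nothing, with $q_{n+1}=p_{n+1}=0$. Let $d_i=q_i-q_{i+1}>0$, so that $q_j=\sum_{i=j}^n d_i$. For an inventory vector $x\in\mathbb Z_+^n$, let $|x|_i=x_1+\dots+x_i$, with $|x|_0=0$. The $j$th unit vector is $e_j$. Stock is not replenished and has no salvage value.

Periods are counted backward, $t=T,\dots,1$. In period $t$, one customer arrives with probability $\lambda_t\in(0,1]$, and otherwise nobody does. (If $\lambda_t=0$ is allowed, the prices below remain optimal but are no longer unique.) Her type $\theta$ is an independent uniform draw from $[0,1]$, and she picks the option that maximizes $\theta q_j-p_j$. Ties occur for only finitely many types, which we ignore.

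Let $\alpha_j(p)$ be the probability that she picks $j$. A price vector $p\ge0$ is *feasible* at $x$ if $\alpha_j(p)=0$ whenever $x_j=0$. Let $V_t(x)$ be the optimal expected revenue, and write

$$
\Delta_tV_t(x)=V_t(x)-V_{t-1}(x),\qquad \Delta_{x_j}V_t(x)=V_t(x)-V_t(x-e_j)\quad(x_j>0).
$$

Then $V_0=0$ and $\Delta_tV_t(x)$ is the maximum, over feasible $p$, of

$$
G_t(x,p)=\lambda_t\sum_{j:\,x_j>0}\alpha_j(p)\bigl(p_j-\Delta_{x_j}V_{t-1}(x)\bigr). \tag{1}
$$

### 3.2. Quality-Aligned Prices

The price of a product that nobody buys can be raised without effect, so a normalization is needed before one can speak of *the* optimal price. We use that of ANX. A price vector is *quality-aligned* if

$$
p_j=\sum_{i=j}^n d_i(1-y_i)\quad(1\le j\le n),\qquad\text{where } 0=y_0\le y_1\le\dots\le y_n\le1. \tag{2}
$$

This restriction costs nothing.

**Lemma 1.** *(a) Under (2), product $j$ is chosen by the types in $(1-y_j,\,1-y_{j-1})$. Hence $\alpha_j(p)=y_j-y_{j-1}$.*

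*(b) Every $p\ge0$ induces the same choices and payments as some quality-aligned vector.*

**Proof.** (a) The utility of option $j$ is $\sum_{i\ge j}d_i(\theta-1+y_i)$. Since $y_i$ is nondecreasing, the positive terms form a tail of the sum, and the customer takes exactly that tail.

(b) The function $U(\theta)=\max_{j\le n+1}(\theta q_j-p_j)$ is convex, vanishes at $0$, and has slope $q_j$ where $j$ is chosen. Higher types therefore choose better options. So, for some $y$ ordered as in (2), each product $j$ is chosen on the possibly empty interval $(1-y_j,1-y_{j-1})$. By (a), the aligned vector with this $y$ induces the same choices. It thus has the same slopes, the same $U$, and the same payments $\theta q_j-U(\theta)$. ∎

It therefore suffices to maximize (1) over the ordered vectors $y$ that have $y_j=y_{j-1}$ whenever $x_j=0$.

## 4. Pricing of Vertically Differentiated Products

### 4.1. A Table of Purchase Probabilities

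Set $s_t(0)=0$ for all $t$. For $k\ge1$ and $1\le t\le T$, set

$$
s_1(k)=\tfrac12,\qquad s_{t+1}(k)=s_t(k)-\tfrac{\lambda_t}{2}\bigl[s_t(k)^2-s_t(k-1)^2\bigr]. \tag{3}
$$

**Lemma 2.** *The numbers $s_t(k)$ lie in $[0,\frac12]$, are nondecreasing in $k$ and nonincreasing in $t$, and equal $\frac12$ for $k\ge t$.*

**Proof.** Factoring the difference of squares gives

$$
s_{t+1}(k)=(1-w)\,s_t(k)+w\,s_t(k-1),\qquad w=\tfrac{\lambda_t}{2}\bigl[s_t(k)+s_t(k-1)\bigr].
$$

Suppose that row $t$ is nondecreasing, lies in $[0,\frac12]$, and equals $\frac12$ for $k\ge t$, as row $1$ does. Then $0\le w\le1$, so

$$
s_t(k-1)\le s_{t+1}(k)\le s_t(k)\qquad(k\ge1). \tag{4}
$$

Thus row $t+1$ interlaces row $t$. It is therefore nondecreasing, lies between $0$ and row $t$, and equals $\frac12$ for $k\ge t+1$. ∎

### 4.2. Optimal Pricing

We show by induction on $t$ that

$$
V_t(x)=\sum_{\tau=1}^t\lambda_\tau\sum_{i=1}^n d_i\,s_\tau(|x|_i)^2. \tag{5}
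$$

First note what (5) says about marginal values. For $k\ge1$, summing (3) gives

$$
\sum_{\tau=1}^t\lambda_\tau\bigl[s_\tau(k)^2-s_\tau(k-1)^2\bigr]=1-2s_{t+1}(k).
$$

A sale of product $j$ lowers $|x|_i$ by one for $i\ge j$ and leaves the other aggregates unchanged. Hence (5) for period $t$ implies

$$
\Delta_{x_j}V_t(x)=\sum_{i=j}^n d_i\bigl(1-2s_{t+1}(|x|_i)\bigr)\qquad(x_j>0). \tag{6}
$$

Formula (5) holds for $t=0$. Assume it for $t-1$, fix $x$, and write $\sigma_i=s_t(|x|_i)$. Insert (2) and (6) into (1). Products with $x_j=0$ may be included in the sum because they have $y_j-y_{j-1}=0$. Exchanging the order of summation gives

$$
\begin{aligned}
\frac{G_t(x,p)}{\lambda_t}
&=\sum_{j=1}^n(y_j-y_{j-1})\sum_{i=j}^n d_i(2\sigma_i-y_i)\\
&=\sum_{i=1}^n d_i\,y_i(2\sigma_i-y_i)
\;=\;\sum_{i=1}^n d_i\sigma_i^2-\sum_{i=1}^n d_i(y_i-\sigma_i)^2 .
\end{aligned} \tag{7}
$$

The choice $y=\sigma$ is feasible. Indeed, $0=\sigma_0\le\sigma_1\le\dots\le\sigma_n\le\frac12$ by Lemma 2, and $x_j=0$ gives $|x|_j=|x|_{j-1}$, so that $\sigma_j=\sigma_{j-1}$. It is therefore the unique maximizer, and $\Delta_tV_t(x)=\lambda_t\sum_i d_i\sigma_i^2$. This is (5) for period $t$. We have proved the following theorem.

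**Theorem 1.** *In the V model, (5) and (6) hold for $0\le t\le T$. For $1\le t\le T$ and every $x$, the optimal quality-aligned price vector $p_t(x)$ is unique and is given by*

$$
p_{jt}(x)=\sum_{i=j}^n d_i\bigl(1-s_t(|x|_i)\bigr). \tag{8}
$$

*Its purchase probabilities are $\alpha_j(p_t(x))=s_t(|x|_j)-s_t(|x|_{j-1})$.*

In words, the firm sells the quality increment $d_i$ at the unit price $1-s_t(|x|_i)$, which depends only on how many units in stock contain that increment. Comparing (6) with (8) gives $p_{jt}(x)=\frac12\bigl(q_j+\Delta_{x_j}V_{t-1}(x)\bigr)$ for $x_j>0$. ANX obtain this expression from first-order conditions. The argument above also verifies that it satisfies the ordering constraints, and it covers products that are out of stock.

### 4.3. Structural Properties of the V Model

The next three statements are Theorem 2, Theorem 3 and Corollary 4 of ANX. The first concerns aggregation.

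**Theorem 2.** *In the V model, the optimal quality-aligned prices satisfy the following for $1\le t\le T$.*

*(a) If $|x|_j\ge t$, then $p_{kt}(x)=q_k/2$ for $k\ge j$, and $\alpha_k(p_t(x))=0$ for $j<k\le n$.*

*(b) If $|x|_j\ge t$ and $k\ge j$, then $p_t(x+e_k)=p_t(x)$ and $V_t(x+e_k)=V_t(x)$.*

*(c) The price $p_{jt}(x)$ depends on $x_1,\dots,x_j$ only through their sum:*

$$
p_{jt}(x)=p_{jt}(0,\dots,0,|x|_j,x_{j+1},\dots,x_n).
$$

*(d) Let products $i<j$ be in stock, with no product between them in stock, and let $m=|x|_i$. Then $p_{it}(x)-p_{jt}(x)$ is strictly positive, depends on $x$ only through $m$, and satisfies*

$$
p_{it}(x)-p_{jt}(x)=\tfrac12\Bigl(q_i-q_j+V_{t-1}(me_i)-V_{t-1}\bigl((m-1)e_i+e_j\bigr)\Bigr). \tag{9}
$$

**Proof.** See Appendix EC.1.

The remaining two statements concern monotonicity.

**Theorem 3.** *In the V model, the following hold wherever the differences are defined.*

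*(a) $\Delta_{x_j}V_t(x)$ is nondecreasing in $t$. Equivalently, $\Delta_tV_t(x)$ is nondecreasing in $x_j$.*

*(b) $\Delta_{x_j}V_t(x)$ is nonincreasing in $x_i$ for $i\ne j$.*

*(c) $\Delta_{x_j}V_t(x)$ is nonincreasing in $x_j$.*

*(d) If $\lambda_t\ge\lambda_{t+1}$, then $V_{t+1}(x)-V_t(x)\le V_t(x)-V_{t-1}(x)$.*

**Corollary 4.** *In the V model, $p_{jt}(x)$ is nondecreasing in $t$, nonincreasing in every $x_i$, and strictly decreasing in $j$.*

**Proof.** See Appendix EC.2.

The corollary in ANX reads "increasing" in $j$. Their accompanying discussion makes clear that increasing in quality is meant.

### 4.4. An Exact Algorithm for the V Model

Let $\kappa_1,\dots,\kappa_n$ be the initial stocks, and let $K=\min\{T,\sum_j\kappa_j\}$.

**Algorithm 5.**

*Step 1.* Tabulate $s_t(k)$ for $t\le T$ and $k\le K$ by (3).

*Step 2.* In state $x$ and period $t$, start from $p_{n+1}=0$ and set

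$$
p_j=p_{j+1}+d_j\bigl(1-s_t(\min\{|x|_j,K\})\bigr),\qquad j=n,\dots,1.
$$

The output is (8), because $s_t(k)=\frac12$ for $k\ge T\ge t$. Step 1 takes $O(KT)$ arithmetic operations and does not involve the qualities. Step 2 takes $O(n)$ operations per state. For comparison, ANX report $O(n^3T\max_j\kappa_j)$ for their algorithm.

## 5. Numerical Illustration

Take $q=(10,6,2)$ and $\lambda_t=0.8$, as in ANX. The table begins as follows.

| $s_t(k)$ | $k=0$ | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|---|
| $t=1$ | 0 | 0.5 | 0.5 | 0.5 |
| $t=2$ | 0 | 0.4 | 0.5 | 0.5 |
| $t=3$ | 0 | 0.336 | 0.464 | 0.5 |

With three periods left and $x=(1,1,1)$, the optimal prices are $(5.8,\ 3.144,\ 1)$. At $x=(0,2,1)$, products 2 and 3 keep their prices, as Theorem 2(c) predicts. At $x=(1,2,1)$, the prices fall to $(5.656,\ 3,\ 1)$, while the markup of product 1 over product 2 stays at $2.656$, as Theorem 2(d) predicts.

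## 6. Conclusions

The aggregation and monotonicity theorems for the V model follow from the interlacing inequality (4) and the identity (7). The identity separates the objective into one term per quality increment, and the inequality ensures that the separate maximizers form a feasible price vector. Uniformity of $\theta$ serves to make each term a square, and Appendix EC.3 shows what replaces the square for other atomless distributions. The argument relies on a common ranking of the products and says nothing about the horizontally differentiated model of ANX.

# Appendix: Proofs of Statements

## EC.1. Proof of Theorem 2

**Proof of (a).** By Lemma 2, $s_t(|x|_i)=\frac12$ for all $i\ge j$. Substitute this into the formulas of Theorem 1.

**Proof of (b).** Adding $e_k$ raises only the aggregates $|x|_i$ with $i\ge k$, and these are already at least $t$. By Lemma 2, no term of (5) or (8) changes.

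**Proof of (c).** Formula (8) involves only $|x|_j,\dots,|x|_n$.

**Proof of (d).** Here $|x|_i=\dots=|x|_{j-1}=m$, so (8) gives

$$
p_{it}(x)-p_{jt}(x)=(q_i-q_j)\bigl(1-s_t(m)\bigr)>0.
$$

Applying (6) at the state $z=me_i+e_j$ gives

$$
V_{t-1}(me_i)-V_{t-1}\bigl((m-1)e_i+e_j\bigr)=\Delta_{x_i}V_{t-1}(z)-\Delta_{x_j}V_{t-1}(z)=(q_i-q_j)\bigl(1-2s_t(m)\bigr).
$$

Together, these two equations give (9). ∎

## EC.2. Proof of Theorem 3 and Corollary 4

By Lemma 2, each $s_t(|x|_i)$ is nonnegative, nonincreasing in $t$, and nondecreasing in every coordinate of $x$. Parts (a)–(c) follow from (6). Part (d) follows from $\Delta_tV_t(x)=\lambda_t\sum_i d_i\,s_t(|x|_i)^2$. The corollary follows from (8), which also gives $p_{jt}(x)-p_{j+1,t}(x)\ge d_j/2>0$. ∎

## EC.3. Robustness to the Distribution of $\theta$

ANX observe numerically that their results persist for triangular and Beta distributions. This section proves that they do for every atomless distribution on $[0,1]$. It is not needed for anything above.

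Let $\bar F(u)=P(\theta>u)$, which is continuous. For $z\in[0,1]$, let

$$
R(z)=\max_{0\le u\le1}\bar F(u)(u-z),
$$

and let $\pi(z)$ be the largest maximizer. Then $R\ge0$, $R(1)=0$ and $\pi(1)=1$. Also $\pi(0)>0$, because $R(0)>0$. Set $c_t(0)=1$ for all $t$ and, for $k\ge1$,

$$
c_0(k)=0,\qquad c_t(k)=c_{t-1}(k)+\lambda_t\bigl[R(c_{t-1}(k))-R(c_{t-1}(k-1))\bigr].
$$

The proof below shows that these numbers stay in $[0,1]$.

**Theorem EC1.** *Let $\theta$ have the same atomless distribution on $[0,1]$ in every period, and keep the other assumptions of Section 3.1. Then*

$$
V_t(x)=\sum_{\tau=1}^t\lambda_\tau\sum_{i=1}^n d_i\,R\bigl(c_{\tau-1}(|x|_i)\bigr),
$$

*and the prices $p_{jt}(x)=\sum_{i\ge j}d_i\,\pi(c_{t-1}(|x|_i))$ are optimal, though not necessarily unique. For these prices, Theorems 2 and 3 and Corollary 4 hold with two changes: $q_k/2$ becomes $\pi(0)q_k$, and the right side of (9) becomes $(q_i-q_j)\,\pi(c_{t-1}(m))$.*

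**Proof.** Let $z<z'$. Using each maximizer as a trial point in the other problem gives

$$
0\le\bar F(\pi(z'))(z'-z)\le R(z)-R(z')\le\bar F(\pi(z))(z'-z)\le z'-z.
$$

In particular, $\bar F(\pi(z'))\le\bar F(\pi(z))$. If $\pi(z')<\pi(z)$, these two probabilities would be equal, and $\pi(z)$ would be a larger maximizer for $z'$. Hence $\pi$ is nondecreasing.

The bounds $0\le R(z)-R(z')\le z'-z$ give, by induction on $t$,

$$
c_{t-1}(k)\le c_t(k)\le c_{t-1}(k-1)\qquad(k\ge1).
$$

As in Lemma 2, it follows that $c_t(k)$ lies in $[0,1]$, is nonincreasing in $k$ and nondecreasing in $t$, and vanishes for $k>t$.

The value formula holds for $t=0$. Whenever it holds for a period $t$, summing the recursion gives $\Delta_{x_j}V_t(x)=\sum_{i\ge j}d_i\,c_t(|x|_i)$ for $x_j>0$. Assume the value formula for $t-1$. The description of choices and payments in Lemma 1 does not use the distribution of $\theta$. With $u_i=1-y_i$, we thus have $\alpha_j=\bar F(u_j)-\bar F(u_{j-1})$, and the exchange of sums in (7) gives

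$$
G_t(x,p)=\lambda_t\sum_{i=1}^n d_i\,\bar F(u_i)\bigl(u_i-c_{t-1}(|x|_i)\bigr).
$$

The cutoffs $u_i=\pi(c_{t-1}(|x|_i))$ maximize every term. They satisfy $1=u_0\ge u_1\ge\dots\ge u_n\ge0$, with $u_j=u_{j-1}$ whenever $x_j=0$, so they are feasible. This proves the value and price formulas for period $t$.

The structural statements are now read from these formulas as in EC.1 and EC.2. We use that $c_{t-1}(k)=0$ for $k\ge t$, that $\pi$ is positive and nondecreasing, and that $R$ is nonnegative and nonincreasing. ∎
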